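# Tolerant testing of Slater determinants with limited quantum memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experimental test for mean-field form has to accept slightly imperfect preparations. We determine what this tolerance costs when copies of a state of $k$ fermions in $n\ge2k$ orbitals arrive in sequence, with a classical record and a coherent $r$-level register passing between them. Fix positive acceptance and rejection thresholds on the infidelity. If $r$ is polynomial in $n$ and $k$ exceeds a constant multiple of $\ln^2n$, the optimal number of copies is $k(n-k)$ up to logarithmic factors, even for pure inputs. Testing is then as hard as learning the closest determinant, and its cost at fixed filling is quadratic in $n$. The quadratic law also holds for pure fermionic Gaussian targets. For fixed $k$, with mixed inputs allowed and a ratio $\kappa$ of the thresholds above an absolute constant, a cost independent of $n$ takes $\Theta((1+\sqrt{k/\kappa})\log n)$ qubits. At a constant ratio this is the memory of about $\sqrt k$ particles, whereas one particle suffices without tolerance. Both lower bounds follow from an exact recurrence for the partial transpose of one excited copy against all other copies.

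## I. INTRODUCTION

A Slater determinant of $k$ fermions in $n$ orbitals has $m=k(n-k)$ complex parameters. Whether an unknown state is a determinant can nevertheless be decided with a bounded number of two-copy measurements [1–3], and the same holds for pure Gaussian states [1, 4]. References [1, 5] ask how the cost changes when a complete copy cannot be stored. Chen [6] found the answer at fixed $k$: an $r$-level register, $r\le n$, needs $\Theta(\min\{\sqrt n,n/r\})$ copies. One stored particle therefore gives a cost independent of $n$.

Two gaps remain between this result and the certification of a many-body experiment. First, at fixed filling the bounds of Ref. [6] for separate measurements are $\Omega(\sqrt n)$ and $O(n^2)$, and its lower bound for errors on both sides is trivial once $r\ge n$. Second, a real preparation is never exactly a determinant. A *tolerant* test must accept every state of infidelity at most $\varepsilon_1>0$ and reject every state of infidelity at least $\varepsilon_2$. The one-particle test determines the infidelity only within a factor $2k$. The tolerant single-copy tests of Refs. [7, 8] likewise need an $\varepsilon_1$ that shrinks with the system size.

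We determine the cost of tolerant tests with small registers. For fixed thresholds, $r\le\operatorname{poly}(n)$ and $C\ln^2n\le k\le n/2$, the optimal number $T$ of copies obeys
$$
\Omega\big(k(n-k)/\ln^3n\big)\le T\le O\big(k(n-k)\ln n\big).\tag{1}
$$
The lower bound allows adaptive measurements, errors on both sides and a register that is never cleared. It holds already for separating fidelity $0.99$ from fidelity $0.01$. The upper bound uses no register and learns a nearly closest determinant. At fixed filling, storing any fixed number of particles thus saves at most logarithmic factors from a cost of $n^2$. Storing a complete copy reduces the cost to a constant when $\varepsilon_2>12\varepsilon_1$.

We also find, at fixed $k$, how much memory removes the dependence on $n$. For a sufficiently large ratio $\kappa=\varepsilon_2/\varepsilon_1$ it is that of $\Theta(1+\sqrt{k/\kappa})$ particles. In particular, the factor of order $k$ in the one-particle certificate of Ref. [6] cannot be avoided with that memory at a cost independent of $n$.

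The lower bounds compare two noisy versions of a random determinant whose numbers of excited particles have the same low moments. Moment matching is standard in distribution testing [9] and was used for spectrum estimation in Ref. [10]. Our weights adapt Špalek's dual polynomial for OR [11]. We exchange the copies one at a time and transpose the exchanged copy, as Akresh and Beckey do for purity testing [12], following the relaxation of Ref. [13]. Their comparison is with the maximally mixed state. Here both sources become distinguishable from that state long before the test ends. The new ingredient is an exact calculation showing that $M$ other copies resolve the $j$th moment of the excitation number only at order $(M/m)^{j/2}$.

Table I collects the results and Sec. II states them. Sections III and IV prove the lower and upper bounds, and Sec. V treats other targets.

**TABLE I.** Results and earlier work, at fixed thresholds. $\widetilde\Theta$ omits powers of $\ln n$.

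| Target and regime | Tolerant tests | Tests with $\varepsilon_1=0$ [6] |
|---|---|---|
| Determinants, $k\ge C\ln^2n$, $r\le\operatorname{poly}(n)$ | $T=\widetilde\Theta(k(n-k))$ (Theorem 1) | $\Omega(\min\{\sqrt n,n/r\})$ and $O(k\sqrt n+k^2)$ |
| Determinants, fixed $k$, large $\kappa$, cost independent of $n$ | $\Theta((1+\sqrt{k/\kappa})\log n)$ qubits (Theorem 2) | $\log_2n+O(1)$ qubits |
| Pure Gaussian states, $r\le\operatorname{poly}(n)$ | $T=\widetilde\Theta(n^2)$ (Theorem 3) | $\Omega(\min\{\sqrt n,n/r\})$ and $O(n^2)$ |

## II. SETTING AND RESULTS

### A. Copies, registers and thresholds

The input is a density operator $\rho$ on $\bigwedge^k\mathbb C^n$ with $1\le k\le n/2$, and $m=k(n-k)$. Its infidelity is
$$e(\rho)=1-\max_\phi\langle\phi|\rho|\phi\rangle,$$
with the maximum over determinants in all orbital bases. Let $0<\varepsilon_1<\varepsilon_2<1$ and $\kappa=\varepsilon_2/\varepsilon_1$. A tolerant test accepts with probability at least $2/3$ if $e\le\varepsilon_1$, and rejects with probability at least $2/3$ if $e\ge\varepsilon_2$. Inputs may be mixed unless we say otherwise.

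We use the coherent-register model of Refs. [5, 6]. In each of $T$ steps the test applies an arbitrary instrument to its register and one new copy. The instrument may depend on all earlier outcomes. Only the classical record and a register of dimension $r$, or $q=\log_2r$ qubits, reach the next step. Separate measurements are the case $r=1$.

The letters $c,C$ denote positive constants, absolute unless stated otherwise.

### B. Results

**Theorem 1 (Tolerant register law).**

(i) If $\varepsilon_2\le1-2/n$ and $k\ge C\kappa\ln^2(nr)$, every tolerant test uses
$$T\ge\frac{c\,k(n-k)}{\kappa^2\ln^3(nr)}\tag{2}$$
copies.

(ii) Fix the thresholds and an integer $A\ge0$, and let $r\le n^A$. For large $n$, part (i) holds even if the input is promised to be pure, with $c$ and $C$ depending on $A$.

(iii) For every $k$, nonadaptive separate measurements give a tolerant test with $O(m\ln(2k/\delta)/\delta^2)$ copies, where $\delta=\varepsilon_2-\varepsilon_1$.

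At fixed filling, Eq. (2) gives $n^{2-o(1)}$ copies even for $q=n^{o(1)}$ qubits and $\varepsilon_1=n^{-o(1)}$. It also applies to estimating $e$ within any fixed additive error below $1/2$.

For comparison, the two-copy test rejects with probability at least $e/6$ (Ref. [6], Sec. IV C) and at most $1-(1-e)^2\le2e$. Its cost is bounded for fixed thresholds with $\kappa>12$.

**Theorem 2 (Qubits for a cost independent of $n$).** Fix $k$ and the thresholds, let $n\to\infty$, and put $p=\max\{1,\lfloor\sqrt{k/(40\kappa)}\rfloor\}$.

(i) A tolerant test with a bounded number of copies needs $q\ge(p/4)\log_2n-O(1)$. With separate measurements it needs $\Omega(n^{p/(p+2)})$ copies.

(ii) If $\kappa\ge C$, a coherent register of $C(1+\sqrt{k/\kappa})\log_2n$ qubits gives a tolerant test whose number of copies depends only on $k$ and the thresholds.

**Theorem 3 (Gaussian and product targets).**

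(i) Define $e$ with respect to pure fermionic Gaussian states on $n$ modes, for inputs that commute with parity. All of Theorem 1 holds with $k(n-k)$ and $m$ replaced by $\binom n2$, with $k$ replaced by $n$ elsewhere, and with $\varepsilon_2\le1-4/n$.

(ii) Define $e$ with respect to pure product states on $(\mathbb C^n)^{\otimes k}$, $n\ge2$. If $\varepsilon_2\le1/2$ and $k\ge C\kappa^2\ln^4(knr)$, a tolerant test needs $ckn/[\kappa^2\ln^3(knr)]$ copies. Separate measurements suffice with $O(kn\ln(2k/\delta)/\delta^2)$ copies.

## III. LOWER BOUNDS WITH A COHERENT REGISTER

### A. Hard inputs

Let $\phi_0$ fill the first $k$ orbitals. The *level* of an occupation basis state is its number of particles outside these orbitals. Let $\pi_\ell$ be the uniform mixture of the basis states of level $\ell$, so that $\pi_0=|\phi_0\rangle\langle\phi_0|$. For an orbital rotation $U$, write $\sigma^U=U\sigma U^\dagger$.

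**Lemma 1 (Matched moments).** Let $n\ge4$ and $\varepsilon_2\le1-2/n$. For integers $b,p\ge1$ put
$$S=10\kappa bp^2,\qquad\theta=\min\{1,2\varepsilon_2\},\qquad\beta=\binom{n-k+b}{b}^{-1}.$$
Suppose that $4S\le k$ or $b=p=1$. There are channels $\mathcal E_\pm$, commuting with orbital rotations, whose outputs $\sigma_\pm=\mathcal E_\pm(\pi_0)=\sum_\ell\omega_\pm(\ell)\pi_\ell$ have the following properties.

(a) $\omega_+(0)\ge1-\varepsilon_1$ and $\omega_-(0)\le1-\theta+\theta\beta$. All other eigenvalues of $\sigma_\pm$ are at most $\beta$. In particular $e(\sigma_+)\le\varepsilon_1$ and $e(\sigma_-)\ge\varepsilon_2$.

(b) The distributions $\omega_\pm$ have equal moments of all orders below $p$. They vanish above level $S$, and above level one if $b=p=1$.

Appendix A constructs the channels. The channel $\mathcal E_+$ leaves a copy untouched with probability at least $1-\varepsilon_1$, and otherwise relocates at most $S$ random particles. The two sources draw one Haar-random $U$ and supply $\sigma_+^U$, or $\sigma_-^U$, on every copy.

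### B. Isolating one copy

**Lemma 2 (Cutting the register).** Let $E$ be the acceptance effect of a test with $r$ levels, and let $\Gamma$ transpose any one copy in any basis. Every traceless Hermitian $Z$ obeys
$$|\operatorname{Tr}EZ|\le5r^2\|Z^\Gamma\|_1 .$$

*Proof.* We use the wire-cutting identity of Ref. [14]. On the register, $\mathrm{id}=(r+1)\mathcal M_1-r\mathcal M_0$, where
$$\mathcal M_1(X)=r\int\langle v|X|v\rangle\,|v\rangle\langle v|\,dv=\frac{X+I\operatorname{Tr}X}{r+1},\qquad\mathcal M_0(X)=\frac{I\operatorname{Tr}X}{r}.$$
Both channels measure and prepare. Insert the identity just before and just after the step that receives the chosen copy. This writes $E$ as a combination of four effects $E'$, with coefficients of total modulus $(2r+1)^2$.

In each of the four protocols only classical messages enter and leave that step. Hence $E'$ and $I-E'$ are separable between the chosen copy and the others, and $0\le E'^\Gamma\le I$. It follows that $|\operatorname{Tr}E'Z|=|\operatorname{Tr}E'^\Gamma Z^\Gamma|\le\frac12\|Z^\Gamma\|_1$. ∎

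Only two passages of the register are cut, however large $T$ is.

### C. One excited copy against $M$ reference copies

Define
$$\Omega_\ell=\mathbb E_U\big[\pi_\ell^U\otimes(\pi_0^U)^{\otimes M}\big],\qquad Y_\ell=\Omega_\ell^\Gamma,\qquad m_\ell=(k-\ell)(n-k-\ell),$$
where $\Gamma$ transposes the first factor. Each $Y_\ell$ is a density operator because $\Omega_\ell$ is separable.

**Lemma 3 (Moment expansion).** For all real numbers $\omega_0,\dots,\omega_k$,
$$
\Big\|\sum_\ell\omega_\ell Y_\ell\Big\|_1^2\le\sum_{j=0}^k\Big[\sum_\ell\omega_\ell\binom\ell j\Big]^2\,j!\prod_{i=0}^{j-1}\frac{M+i}{m_i}.\tag{3}
$$

*Proof.* We first derive a recurrence in $\ell$. Let $X$ range over the operators $a_i^\dagger a_j$, and let $\hat X$ be the sum of $X$ over the reference copies. Put
$$\mathcal C(Z)=\sum_X(X\otimes I)\,Z\,(I\otimes\hat X^\dagger).$$
The tensor $\sum_XX\otimes X^\dagger$ is invariant under orbital rotations. Thus $\mathcal C$ commutes with the average $\mathcal T$ over common rotations of all copies.

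Let $\Phi=\pi_0^{\otimes M}$, so that $\Omega_\ell=\mathcal T(\pi_\ell\otimes\Phi)$. The product $\Phi\hat X^\dagger$ vanishes unless $X$ is the number operator of one of the first $k$ orbitals, or a raising operator $R=a_i^\dagger a_j$ with $j\le k<i$. Therefore
$$\mathcal C(\pi_\ell\otimes\Phi)=M(k-\ell)\,\pi_\ell\otimes\Phi+\sum_RR\pi_\ell\otimes\Phi\hat R^\dagger .$$

Invariance of Haar measure gives $\mathcal T([R^\dagger\otimes I+I\otimes\hat R^\dagger,Z])=0$ for every $Z$. Take $Z=R\pi_\ell\otimes\Phi$ and use $\hat R^\dagger\Phi=0$. This yields
$$\mathcal T(R\pi_\ell\otimes\Phi\hat R^\dagger)=\mathcal T\big((R^\dagger R\pi_\ell-R\pi_\ell R^\dagger)\otimes\Phi\big).$$
A basis state of level $\ell$ can be raised in $m_\ell$ ways. Hence $\sum_RR^\dagger R\pi_\ell=m_\ell\pi_\ell$ and $\sum_RR\pi_\ell R^\dagger=m_\ell\pi_{\ell+1}$, and
$$\mathcal C(\Omega_\ell)=M(k-\ell)\Omega_\ell+m_\ell(\Omega_\ell-\Omega_{\ell+1}).$$
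The last term is absent at $\ell=k$, where $m_k=0$.

Partial transposition turns $\mathcal C$ into right multiplication by the Hermitian operator $\sum_XX^{\mathsf T}\otimes\hat X^\dagger$. With $\xi=Mk-\sum_XX^{\mathsf T}\otimes\hat X^\dagger$ we obtain
$$Y_\ell\,\xi=M\ell\,Y_\ell+m_\ell(Y_{\ell+1}-Y_\ell).\tag{4}$$
The right side is Hermitian, so $\xi$ commutes with every $Y_\ell$. Solving the recurrence gives
$$Y_\ell=Y_0L_\ell(\xi),\qquad L_\ell(x)=\prod_{i<\ell}\Big(1+\frac{x-Mi}{m_i}\Big).$$

The problem is now classical. Write $\langle f\rangle=\operatorname{Tr}Y_0f(\xi)$ and define the finite differences
$$H_j=\sum_{\ell\le j}(-1)^{j-\ell}\binom j\ell L_\ell,\qquad\text{so that}\qquad L_\ell=\sum_j\binom\ell jH_j .$$
The polynomial $H_j$ has degree $j$ and leading coefficient $\prod_{i<j}m_i^{-1}$. We claim that these polynomials are orthogonal.

Put $f_u(\ell)=\operatorname{Tr}Y_\ell\xi^u$. Equation (4) gives $f_0=1$ and
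$$f_{u+1}(\ell)=M\ell f_u(\ell)+m_\ell[f_u(\ell+1)-f_u(\ell)].$$
Since $m_\ell$ is a monic quadratic in $\ell$, induction shows that $f_u$ agrees on $\{0,\dots,k\}$ with a polynomial of degree $u$ and leading coefficient $\prod_{i<u}(M+i)$.

The number $\langle H_jx^u\rangle$ is the $j$th finite difference of $f_u$ at zero. It vanishes for $u<j$ and equals $j!\prod_{i<j}(M+i)$ for $u=j$. Consequently
$$\langle H_jH_{j'}\rangle=\delta_{jj'}\,j!\prod_{i<j}\frac{M+i}{m_i}.$$
Finally, $\|\sum_\ell\omega_\ell Y_\ell\|_1=\langle|\sum_\ell\omega_\ell L_\ell|\rangle$. Cauchy–Schwarz and the expansion in the $H_j$ give Eq. (3). ∎

### D. From one copy to the whole test

**Proposition 1 (Trade-off).** Under the assumptions of Lemma 1, suppose that the acceptance probabilities of a test on the two sources differ by at least $1/4$. Then
$$T+p\ \ge\ \frac{c\,m}{\kappa^2b^2p^3}\,(r^2T)^{-2/p}.\tag{5}$$

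*Proof.* Replace $\sigma_+^U$ by $\sigma_-^U$ one copy at a time. The change at copy $t$ is
$$Z_t=\mathbb E_U\big[(\sigma_-^U)^{\otimes(t-1)}\otimes(\sigma_+^U-\sigma_-^U)\otimes(\sigma_+^U)^{\otimes(T-t)}\big].$$
Take $M=T$ and $\omega=\omega_+-\omega_-$. Because $\sigma_\pm^U=\mathcal E_\pm(\pi_0^U)$, the operator $Z_t$ arises from $\sum_\ell\omega_\ell\Omega_\ell$ by a channel on the reference copies, one of which is discarded. This channel commutes with $\Gamma$ and contracts the trace norm. Hence Eq. (3) bounds $\|Z_t^\Gamma\|_1^2$.

By Lemma 1(b), the bracket in Eq. (3) vanishes for $j<p$ and is at most $2S^j/j!$ in modulus otherwise. Only indices $i\le k/4$ occur in nonzero terms, and for these $m_i\ge m/2$. The term with index $j\ge p$ is therefore at most
$$4\Big(\frac{2S^2}m\Big)^j\binom{T+j-1}j\le4z^j,\qquad z=\frac{6S^2(T+p)}{pm}.$$
Here we used $\binom{T+j-1}j\le[3(T+j)/j]^j\le[3(T+p)/p]^j$.

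If $z\le1/2$, summing over $j$ gives $\|Z_t^\Gamma\|_1\le3z^{p/2}$. Lemma 2 and the sum over $t$ then give $1/4\le15r^2Tz^{p/2}$. Whether or not $z\le1/2$, we conclude that $z\ge60^{-2}(r^2T)^{-2/p}$. Inserting $S=10\kappa bp^2$ proves Eq. (5). ∎

*Proof of Theorem 1(i).* Put $L=\ln(nr)$, $b=1$ and $p=\lceil L\rceil$. For large $C$, the condition on $k$ implies $n\ge4$ and $4S\le k$. A tolerant test separates the two sources by at least $1/3$.

We may assume $T\le n^2$, and then $(r^2T)^{2/p}\le\exp(4)$. Equation (5) gives $T+p\ge c'm/(\kappa^2L^3)$. Since $m\ge k^2\ge C^2\kappa^2L^4$, the right side exceeds $2p$ for large $C$, and Eq. (2) follows. ∎

Appendix B replaces the mixed inputs by random-phase superpositions, which proves part (ii).

*Proof of Theorem 2(i).* Lemma 1 applies for large $n$ with $b=1$ and the stated $p$. At fixed $k$ and $\kappa$, Eq. (5) becomes $T^{1+2/p}r^{4/p}=\Omega(n)$. Both assertions follow. ∎

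## IV. MATCHING TESTS

### A. Separate measurements

A determinant is the exterior power of an isometry $\mathbb C^k\to\mathbb C^n$, and this map is $k$-Lipschitz in operator norm. A volume bound therefore gives an $\eta$-net of determinant vectors with at most $(1+2k/\eta)^{2nk}$ elements.

Classical shadows [15] estimate the fidelities with any $N$ fixed pure states within $\eta$, with probability $2/3$, from $O(\ln(2N)/\eta^2)$ nonadaptive separate measurements. Apply this to the net with $\eta=\delta/8$. The largest estimate is within $3\eta<\delta/2$ of $1-e$, and its maximizer is a nearly closest determinant. Since $nk\le2m$, this standard argument proves Theorem 1(iii).

### B. Matrix functions in a register of particles

Regard a copy as an antisymmetric state of $k$ slots $\mathbb C^n$. Its one-body matrix is $\gamma=k\operatorname{Tr}_{2\dots k}\rho$. For an $n\times n$ matrix $A$ put
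$$N_A=k-\sum_{i=1}^kA^{(i)},$$
where $A^{(i)}$ acts on slot $i$. If $A$ is a projector, $N_A$ counts the particles outside its range. For a polynomial $h$ define the filtered one-body matrix
$$G_h(A)=k\operatorname{Tr}_{2\dots k}\big[h(N_A)\,\rho\,h(N_A)\big].$$

We evaluate such expressions by controlled permutations with reuse of the register, a technique of Refs. [16, 17]; see also Ref. [18] for local-unitary invariants. A *program* starts with a control qubit in $|+\rangle$. It may adjoin the slots of a new copy, permute slots conditioned on the control, and discard slots. Its list of steps is independent of $n$.

A program ends with one slot, and its *value* is twice the block $\langle0|\cdot|1\rangle$ of the control. Measuring the control in the basis $|\pm\rangle$ estimates the real part of the trace of the value.

A matrix function $A(\rho)$ has *width* at most $w$ if it is a finite linear combination, independent of $n$, of values of programs that keep at most $w$ slots between copies. A register of $2n^w$ levels then estimates $\operatorname{Re}\operatorname{Tr}A$ to any fixed accuracy at a cost independent of $n$.

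**Lemma 4 (Widths).** The matrix $\gamma$ has width one. Let $A$ have width at most $w$. For a polynomial $f$ with $f(0)=0$, the matrix $f(A)$ has width at most $w+1$. The matrix $G_h(A)$ has width at most $w+2\deg h$.

*Proof.* Keeping one slot of a copy gives $\gamma/k$. A step with permutations $V_0,V_1$ maps the off-diagonal block $Z$ to a partial trace of $V_0(Z\otimes\rho)V_1^\dagger$. Running a program on new slots therefore tensors the current block with its value.

A swap in one branch of the control, followed by a discard, multiplies a stored factor into another slot. The choice of branch decides whether it multiplies from the left or from the right.

For a power of $A$, keep the running product in one slot while the next factor is prepared. For $G_h(A)$, expand into monomials with at most $2\deg h$ factors $A$. Prepare these factors in turn, adjoin a copy, multiply them into its slots, and keep the first slot. Linear combinations are handled by expansion. ∎

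### C. Filtering the natural orbitals

An admixture of small weight can rotate all $k$ natural orbitals slightly, so the leading eigenvectors of $\gamma$ need not define a good determinant. We improve them by repeatedly suppressing components with many excited particles, in the spirit of filtering in robust estimation [19].

For an integer $D\ge2$ put $\tau=k/D^2$ and use the Fejér polynomial of degree $D-1$,
$$h_D(x)=\Big[\frac{\sin D\vartheta}{D\sin\vartheta}\Big]^2,\qquad x=k\sin^2\vartheta .$$
On $[0,k]$ it obeys (Lemma C1)
$$0\le h_D\le1,\qquad xh_D(x)\le\tau,\qquad\tfrac1{36}\min\{1,x/\tau\}\le1-h_D(x)\le x/\tau.\tag{6}$$

Let $\phi$ be a determinant with occupied projector $P$, and set $d(Q)=\operatorname{Tr}P(I-Q)$ for a projector $Q$ of rank $k$. Put $K=400$. Appendix C proves the following contraction.

**Lemma 5 (One filter step).** Suppose that $\langle\phi|\rho|\phi\rangle\ge1-\varepsilon$, with $\varepsilon\le K^{-2}$. Let $\tau\ge K$ and $d(Q)\le K\varepsilon\tau$. Then $G_{h_D}(Q)$ has $k$ eigenvalues in $[3/4,1]$ and all others in $[0,1/4]$. The projector $Q'$ onto its $k$ leading eigenvectors obeys $d(Q')\le K\varepsilon\tau/4$.

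*Proof of Theorem 2(ii).* Put $K_1=1728K$ and assume $\kappa\ge KK_1$. Then $\varepsilon_1\le1/\kappa\le K^{-2}$. Let $D_i=2^i$ and $\tau_i=k/4^i$, and write $h_i$ for the filter with parameter $D_i$. Let $J$ be the least $i\ge1$ with $\tau_i\le\kappa/K_1$.

Fix a smooth $f:[0,1]\to[0,1]$ that vanishes on $[0,1/4]$ and equals one on $[3/4,1]$. Define
$$A_1=f(\gamma),\qquad A_{i+1}=f\big(G_{h_i}(A_i)\big),\qquad y=1-\tfrac1k\operatorname{Tr}G_{h_J}(A_J).$$
For every input, each argument of $f$ is the one-body matrix of a subnormalized fermionic state. It lies between $0$ and $I$ and has trace at most $k$. The test uses the two numbers $\operatorname{Tr}A_J^2$ and $y=\operatorname{Tr}\rho F$, where $F=I-h_J(N_{A_J})^2$.

*Close inputs.* Let $e\le\varepsilon_1$ and let $\phi$ be a closest determinant. By Lemma C2, $A_1$ is a projector of rank $k$ with $d(A_1)\le4\varepsilon_1(k+1)\le K\varepsilon_1\tau_1$. For $1\le i<J$ we have $\tau_i>\kappa/K_1\ge K$, so Lemma 5 applies inductively. Thus $A_J$ is a projector of rank $k$, and $d(A_J)\le K\varepsilon_1\tau_J$.

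Equation (6) gives $\langle\phi|F|\phi\rangle\le2d(A_J)/\tau_J\le2K\varepsilon_1$. A purification of $\rho$ lies within $\sqrt{2\varepsilon_1}$ of one of $\phi$, and $0\le F\le I$. Hence
$$\operatorname{Tr}A_J^2=k,\qquad y\le4K\varepsilon_1+4\varepsilon_1\le5K\varepsilon_1 .$$

*Far inputs.* Let $e\ge\varepsilon_2$ and suppose that $\operatorname{Tr}A_J^2\le k+1/2$. Let $\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of $A_J$. The eigenvectors of $N_{A_J}$ are determinants labeled by $k$-subsets $x$, with eigenvalues
$$\sum_{i\in x}(1-\alpha_i)\ge\frac12\sum_{i\in x}(1-\alpha_i^2).$$
A subset $x\ne\{1,\dots,k\}$ contains an index above $k$ and omits an index at most $k$. The last sum is then at least $1-\alpha_k^2$ and at least $\alpha_k^2-1/2$, hence at least $1/4$.

So $N_{A_J}\ge1/8$ on the orthogonal complement of one determinant, and $\rho$ has weight at least $\varepsilon_2$ there. Equation (6) gives
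$$y\ge\frac{\varepsilon_2}{36}\min\Big\{1,\frac1{8\tau_J}\Big\}\ge\frac{\varepsilon_1}{36}\min\Big\{\kappa,\frac{K_1}8\Big\}=6K\varepsilon_1 .$$
Estimates of $\operatorname{Tr}A_J^2$ within $1/8$ and of $y$ within $K\varepsilon_1/4$ therefore decide the problem.

*Implementation.* Replace $f$ by a Bernstein polynomial $\tilde f$. It has $0\le\tilde f\le1$ and $\tilde f(0)=0$. Its derivative converges uniformly to $f'$, so $|\tilde f(x)-f(x)|\le\zeta x$ for any prescribed $\zeta>0$. For one-body matrices $G,G'$ as above, in Frobenius norm,
$$\|\tilde f(G')-f(G)\|_F\le\zeta\sqrt k+\|f'\|_\infty\|G'-G\|_F,\qquad\|f(G)\|_F\le4\sqrt k .$$
On $0\le A\le I$, the map $A\mapsto G_h(A)$ is Lipschitz from operator norm to trace norm, with a constant depending only on $k$ and $h$. The two statistics thus change by $O(\zeta)$, uniformly in $n$ and $\rho$. Fix $\zeta$ small enough for the required accuracies.

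By Lemma 4, both statistics are now obtained from traces of matrices of width at most
$$2+\sum_{i=1}^J(2D_i+1)=O(2^J)=O\big(1+\sqrt{k/\kappa}\big).$$
This proves the theorem. ∎

## V. GAUSSIAN AND PRODUCT TARGETS

We prove Theorem 3 by checking the ingredients that depend on the target. These are the recurrence, the noise channels and the net.

*Gaussian recurrence.* Work in the even-parity sector, with $\phi_0$ the vacuum and $U$ a random Gaussian unitary. The level is half the particle number. Let $X$ range over $a_i^\dagger a_j-\delta_{ij}/2$, the raising operators $R=a_i^\dagger a_j^\dagger$ with $i<j$, and their adjoints. In Majorana operators,
$$\sum_XX\otimes X^\dagger=\tfrac14\sum_{u<v}(ic_uc_v)\otimes(ic_uc_v),$$
which is invariant.

The level-preserving terms of $\mathcal C$ contribute $M(n/4-\ell)$, and a basis state can be raised in $m_\ell=\binom{n-2\ell}2$ ways. Equation (4) follows, with $Mn/4$ in place of $Mk$ in $\xi$. Since $m_\ell$ has leading coefficient two, Eq. (3) holds with $M+2i$ in place of $M+i$. This at most doubles $z$.

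*Gaussian noise.* Let $\mathcal N_s$ apply a uniformly random Majorana monomial of degree $2s$. These monomials transform orthogonally among themselves, so the channel is covariant. On the vacuum, a mode becomes occupied when exactly one of its two Majorana operators is chosen. The output is a mixture of the $\pi_\ell$ with $\ell\le s$.

The level is quadratic in the indicators of the chosen set. Its $j$th moment is therefore a polynomial in $s$ of degree at most $2j$. Use Appendix A with $v=2p-2$ and $w=1$, take $S=40\kappa bp^2$, and require $S\le n/12$. Then $m_i\ge m/2$ for $i\le S$.

For $b\le s\le n/12$, each occupation string has probability at most
$$4^s\binom ns\Big/\binom{2n}{2s}\le(4s/n)^s\le(4b/n)^b,$$
which we take as $\beta$. Lemma 1, Proposition 1 and the proof of Theorem 1(i) now apply with changed constants.

Every pure Gaussian state is obtained from one of two reference states by $O(n^2)$ Givens rotations. Discretizing the angles gives an $\eta$-net of logarithmic size $O(n^2\ln(n/\eta))$, as in Lemma F1 of Ref. [6]. With this net, Appendix B and Sec. IV A give the pure-input bound and the upper bound.

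*Product states.* Take $\phi_0=|0\rangle^{\otimes k}$ and independent local rotations. The level counts the sites that are not in $|0\rangle$. Let $X$ range over the matrix units on all sites. Equation (4) holds with $m_\ell=(k-\ell)(n-1)$. This is linear in $\ell$, so Eq. (3) holds with $M$ in place of $M+i$.

Let $\mathcal N_s$ completely depolarize $s$ random sites. The level is binomial, and its $j$th moment has degree $j$ in $s$. Appendix A applies with $w=1$, $b=1$ and $\beta=1/n\le1/2$. Take $p=\lceil\ln(knr)\rceil$ in Eq. (5), assuming as we may that $T\le kn$. The condition on $k$ absorbs the additive $p$. A product of local nets has logarithmic size $O(kn\ln(2k/\eta))$ and gives the upper bound. ∎

## VI. DISCUSSION

A test can confirm an exact determinant without finding its orbitals, using one stored particle. In the regime of Eq. (1), this advantage is reduced to logarithmic factors once a small fixed fraction of the copies may be corrupted. Rare events that move several particles can imitate, in all low moments, frequent events that move one. Equation (3) shows that a small register sees little beyond these moments until the number of copies approaches the number of parameters.

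Our bounds weaken as $\kappa$ grows, and they do not settle the case $\varepsilon_1=0$ at fixed filling. Equation (2) covers registers of up to order $\sqrt{k/\kappa}$ qubits, and we do not claim that its dependence on $r$ is optimal. The test of Sec. IV A is computationally inefficient, and we have not optimized the dependence on $k$ of the copy cost in Sec. IV C. At fixed filling, does the tolerant cost remain nearly quadratic for every register of $n^{1-\Omega(1)}$ qubits?

## Appendix A: Noise with matched moments

Put $B=n-k$. Let $\mathcal N_s$ have the Kraus operators
$$a_{I'}^\dagger a_I\Big/\sqrt{\tbinom ks\tbinom{B+s}s},\qquad|I|=|I'|=s,$$
where $a_I$ annihilates the orbitals in $I$. This channel commutes with orbital rotations. On a basis state it removes $s$ random particles and then fills $s$ of the $B+s$ empty orbitals at random.

Thus $\mathcal N_s(\pi_0)$ is a mixture of the $\pi_\ell$ with $\ell\le s$. For $s\ge b$ its eigenvalues are at most $\binom{B+s}s^{-1}\le\beta$. The level is hypergeometric. With underlines denoting falling factorials,
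$$\mathbb E_s\binom\ell j=\binom sj\frac{B^{\underline j}}{(B+s)^{\underline j}}.\tag{A1}$$

*Proof of Lemma 1.* Set $v=p-1$ and $g=\lceil1+8\kappa\rceil\le10\kappa$. Choose the nodes $s_0=b$ and $s_i=bgi^2$ for $1\le i\le v$. They obey the support bounds of the lemma.

The Lagrange weights $\lambda_i=\prod_{l\ne i}s_l/(s_l-s_i)$ satisfy $f(0)=\sum_i\lambda_if(s_i)$ for every polynomial of degree at most $v$. Define the signed measure
$$\nu=\delta_0-\sum_{i=0}^v\lambda_iw(s_i)\delta_{s_i},\qquad w(s)=\frac{(B+s)^{\underline v}}{B^{\underline v}} .$$
For $0\le j\le v$, the product of $w(s)$ with Eq. (A1) is a polynomial of degree at most $v$. Hence $\nu$ annihilates these moments, including the total mass.

We have $\lambda_0>0$, and for $i\ge1$
$$|\lambda_i|=\frac2{gi^2-1}\,\frac{(v!)^2}{(v-i)!\,(v+i)!}=\frac2{gi^2-1}\prod_{l=1}^i\Big(1-\frac{2l-1}{v+l}\Big)\le\frac{2\exp(-i^2/2v)}{gi^2-1}.$$
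Since $4bgv^2\le B$, also $w(s_i)\le\exp(2vs_i/B)\le\exp(i^2/2v)$. Therefore
$$\sum_{i\ge1}|\lambda_i|w(s_i)\le\frac4{g-1}\le\frac1{2\kappa}.$$

The positive and negative parts of $\nu$ thus have a common mass in $[1,1+1/(2\kappa)]$. Normalize them to distributions $\mu_\pm$. Then $\mu_+(0)\ge1-1/(2\kappa)$ and $\mu_-(0)=0$. Put
$$\mathcal E_\pm=(1-\theta)\,\mathrm{id}+\theta\sum_s\mu_\pm(s)\mathcal N_s .$$
Property (b) holds by construction. The bounds on the eigenvalues follow from those for $\mathcal N_s$ and from $\theta/(2\kappa)\le\varepsilon_1$.

The largest eigenvalue of $\sigma_-$ is at most $1-\theta(1-\beta)$. Since $\beta\le2/n\le\min\{1/2,1-\varepsilon_2\}$, this is at most $1-\varepsilon_2$. ∎

## Appendix B: Pure inputs

Let $\sigma=\sum_xp_x|x\rangle\langle x|$ with $p_x\le\beta$ for all $x\ne0$. Put $\psi=\sum_x\sqrt{p_x}\exp(i\varphi_x)|x\rangle$, with independent uniform phases that are drawn once for all copies.

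**Lemma B1 (Random phases).** The acceptance probabilities of an $r$-level test on $\mathbb E(\psi\psi^\dagger)^{\otimes T}$ and on $\sigma^{\otimes T}$ differ by at most $20r^2T^{3/2}\sqrt\beta$.

*Proof.* Dephase the copies one at a time. Dephasing the other copies is a channel, so by Lemma 2 it suffices to show $\|Z^\Gamma\|_1\le4\sqrt{T\beta}$ for
$$Z=\mathbb E\big[(\psi\psi^\dagger-\sigma)\otimes(\psi\psi^\dagger)^{\otimes T}\big].$$
Expand $\psi^{\otimes T}$ in orthonormal states $|t\rangle$ labeled by count vectors, with multinomial probabilities $W(t)$. A term $|x\rangle\langle y|\otimes|t\rangle\langle t'|$ with $x\ne y$ survives the average only if $t=u+1_y$ and $t'=u+1_x$, for some count vector $u$ of total $T-1$.

Thus $Z^\Gamma$ is the sum over $u$ of the off-diagonal part of $z_uz_u^\dagger$, where
$$z_u=\sum_x\sqrt{p_xW(u+1_x)}\,|x,u+1_x\rangle .$$
Split $z_u=z_u'+z_u''$ into the term $x=0$ and the rest. Then $\sum_u\|z_u'\|^2\le1$, and
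$$\sum_u\|z_u''\|^2=\sum_{x\ne0}p_x\Pr(t_x\ge1)\le\min\{1,T\beta\}.$$
The trace norm is at most $\sum_u(2\|z_u'\|\|z_u''\|+2\|z_u''\|^2)\le4\sqrt{T\beta}$. ∎

*Proof of Theorem 1(ii).* Take $b=8A+16$ and $p=\lceil\ln(nr)\rceil$, and assume $T\le n^2$. For large $n$ we have $\beta\le n^{-b/2}$. Form $\psi_\pm$ from $\sigma_\pm$, with $x=0$ labeling $\phi_0$. For each $U$, Lemma B1 shows that replacing $\sigma_\pm^U$ by $U\psi_\pm$ changes the mean acceptance probability by at most $20/n$.

The state $\psi_+$ has fidelity at least $1-\varepsilon_1$ with $\phi_0$. Let $\chi$ be the component of $\psi_-$ orthogonal to $\phi_0$. For a fixed unit vector $\phi$, Hoeffding's inequality for the real and imaginary parts gives
$$\Pr(|\langle\phi|\chi\rangle|\ge2\eta)\le4\exp(-\eta^2/2\beta).$$
Since $\beta\le n^{-8}$, a union bound over the net of Sec. IV A applies for any fixed $\eta$. With probability $1-o(1)$, every determinant then has overlap at most $\sqrt{1-\theta+\beta}+3\eta$ with $\psi_-$. As $\theta>\varepsilon_2$, a small fixed $\eta$ gives $e(\psi_-)\ge\varepsilon_2$.

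A test that is correct on pure inputs therefore separates the two mixed sources by $1/3-o(1)\ge1/4$. Proposition 1 and the argument for part (i) finish the proof, with constants depending on $b$. ∎

## Appendix C: The filter

**Lemma C1 (Fejér bounds).** Equation (6) holds.

*Proof.* Take $0\le\vartheta\le\pi/2$. The first two bounds follow from the definition. The Fejér expansion gives
$$1-h_D=\frac2{D^2}\sum_{|l|<D}(D-|l|)\sin^2l\vartheta,\qquad\frac2{D^2}\sum_{|l|<D}(D-|l|)\,l^2=\frac{D^2-1}3 .$$
The inequality $|\sin l\vartheta|\le|l|\sin\vartheta$ gives the upper bound on $1-h_D$. If $x\ge2\tau$, then $1-h_D\ge1/2$. Otherwise $D\vartheta\le\pi/\sqrt2$, so $|\sin l\vartheta|\ge|l|\sin\vartheta/3$, and $1-h_D\ge(D^2-1)\sin^2\vartheta/27\ge x/(36\tau)$. ∎

**Lemma C2 (Natural orbitals).** Let a state $\sigma$ have one-body matrix $\gamma$ and fidelity at least $1-\eta$ with $\phi$, where $\eta\le1/4$. Put $\bar N=\operatorname{Tr}\gamma(I-P)$. Then $\gamma$ has $k$ eigenvalues at least $1-\eta$, and the others are at most $\eta$. Its leading rank-$k$ projector $Q$ obeys $d(Q)\le4\eta(\bar N+1)$.

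*Proof.* Every orbital in the range of $P$ has occupation at least $1-\eta$, and every orthogonal orbital has occupation at most $\eta$. The min–max principle gives the eigenvalue bounds.

Next we bound $X=(I-P)\gamma P$. Let $R=\sum_ia_i^\dagger a(y_i)$, where $i$ runs over a basis of the empty orbitals, $y_i\in\operatorname{ran}P$ and $\sum_i\|y_i\|^2=1$. Then
$$\|R^\dagger\chi\|\le\sum_i\|y_i\|\,\|a_i\chi\|\le\|N_P^{1/2}\chi\|.$$
Since $R$ raises $N_P$ by one, it follows that $R^\dagger R\le N_P+1$. The range of $R$ is orthogonal to $\phi$, so Cauchy–Schwarz gives $|\operatorname{Tr}\sigma R|^2\le\eta(\bar N+1)$. Maximizing over the $y_i$ yields $\|X\|_F^2\le\eta(\bar N+1)$.

Finally, $V=(I-Q)P$ satisfies
$$V(P\gamma P)-\gamma(I-Q)V=-(I-Q)X.$$
The left side has Frobenius norm at least $(1-2\eta)\|V\|_F$. Hence $d(Q)=\|V\|_F^2\le4\|X\|_F^2$. ∎

*Proof of Lemma 5.* Write $h=h_D(N_Q)$ and $d=d(Q)$. In the determinant $\phi$, the operator $N_Q$ has mean $d$ and variance $\|(I-P)(I-Q)P\|_F^2\le d$. By Eq. (6),
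$$\|(1-h)\phi\|^2\le\frac{d+d^2}{\tau^2}\le\frac{K\varepsilon}\tau+K^2\varepsilon^2\le2\varepsilon .$$
Choose purifications $\Psi$ of $\rho$ and $\Psi_0$ of $\phi$ with $\|\Psi-\Psi_0\|^2\le2\varepsilon$. Then $\|h\Psi-\Psi_0\|^2\le8\varepsilon$. Thus $Z=\operatorname{Tr}h\rho h\ge0.9$, and $\sigma=h\rho h/Z$ has fidelity at least $1-8\varepsilon$ with $\phi$.

Let $\gamma'$ be the one-body matrix of $\sigma$. Equation (6) gives $\operatorname{Tr}\gamma'(I-Q)\le\tau/Z$. Using $\gamma'\le I$ and $\|P-Q\|_F^2=2d$,
$$\bar N=\|(I-P)\gamma'^{1/2}\|_F^2\le2\tau/Z+4d .$$
Since $d\le\tau/K$ and $\tau\ge K$, we have $\bar N+1\le3\tau$.

Lemma C2 now gives $d(Q')\le96\varepsilon\tau\le K\varepsilon\tau/4$. The matrix $G_{h_D}(Q)=Z\gamma'$ has $k$ eigenvalues at least $0.9(1-8\varepsilon)\ge3/4$, and the others are at most $8\varepsilon\le1/4$. ∎
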